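\documentclass[11pt]{article}
\usepackage{amsmath,amssymb}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\def\R{{\bf R}}\def\C{{\bf C}}\def\T{{\bf T}}
\def\F{{\cal F}}\def\K{{\cal K}}\def\X{{\cal X}}\def\W{{\cal W}}
\def\w{\widehat}\def\o{\omega}\def\e{\varepsilon}\def\Ind{{\mathbb I}}
\def\Re{{\rm Re\,}}
\title{Sharp error exponents for prediction of noisy $L_p$ processes, $p\ge2$, generated by filters with Sobolev transfer functions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
We estimate the least worst-case error with which an anticausal convolution with a rational transfer function can be predicted from a noisy past. The process is the output of a filter whose input lies in the unit ball of $L_p$, $2\le p\le\infty$, and the noise has $L_p$ norm at most $\nu$. The transfer function $G\not\equiv0$ of the filter is a constant plus a function of $L_2$-Sobolev smoothness $s>1/2$. For small $\nu$, the error lies between $S$ and $S^\kappa$, up to constants and a logarithmic factor. Here $S$ is a geometric mean of $|G|+\nu$ and $\kappa=1-(1/2-1/p)/s$. An explicit linear predictor gives the upper bound, and no predictor, linear or not, improves $\kappa$ for all such filters. For $s=1/2$ and $2<p<\infty$, the error need not tend to zero with $S$. We also obtain the exact error exponents for band-limited and high-frequency processes in $L_p$, $2\le p\le\infty$.
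\\ {\bf Key words}: prediction, minimax error, band-limited processes, Szeg\H{o}'s theorem, outer functions.
\\ AMS classification: 60G25, 93E10, 30H10.
\end{abstract}

\section{Introduction}
This paper concerns the accuracy with which a continuous time path can be forecast from its own past when no probabilistic model is given. For stationary random processes, the Szeg\H{o}--Kolmogorov--Krein theory expresses the mean square error through the logarithm of the spectral density (see, e.g., Ibragimov and Rozanov (1978)). In the pathwise setting, Dokuchaev (2008, Theorem 1) proved that certain anticausal convolutions of band-limited or high-frequency $L_2$ processes are limits of causal ones. He later treated spectra that vanish rapidly at one point, first in $L_2$ and then for non-decaying signals (Dokuchaev (2017, 2024)). These theorems establish convergence, but they do not determine the accuracy attainable under noise. For spectral gaps in $L_2$, power laws are known from work on constrained approximation and analytic continuation (Baratchart {\it et al} (2003), Grabovsky and Hovsepyan (2020)).

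The closest results beyond $L_2$ concern one-sided shifts, and they are qualitative as well. Makarov (1982) proved Szeg\H{o}'s criterion in $C^\infty$. Abakumov {\it et al} (2016) and Le Manach (2017) obtained sufficient conditions in the harmonic Dirichlet space and in weighted sequence spaces. They cover H\"older functions with a non-Carleson zero set, and squares of functions whose modulus is $C^{1+\alpha}$ and not log-integrable.

We prove a quantitative Szeg\H{o}--Krein theorem for filtered $L_p$ inputs, $2\le p\le\infty$, when the transfer function has Sobolev smoothness $s>1/2$. Its zero set is arbitrary. For $p>2$ the classical error formula fails: in the worst case, the geometric mean has to be raised to the power $1-(1/2-1/p)/s$. We show that this power is exact, and that for $2<p<\infty$ no positive power works at $s=1/2$. The theorem of Dokuchaev (2008) follows, for any spectral gap and with the optimal error exponent.

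Like Abakumov {\it et al} (2016), we use an outer function whose modulus involves a power of a distance function. We take the distance to a graph instead of a zero set, and we divide by a maximal function to control the phase.

\section{Definitions}
We write $\Ind$ for indicator functions, $\C^+=\{z:\Re z>0\}$, $\|\cdot\|_p$ for $L_p$ norms, and $p'$ for the conjugate exponent. The Fourier transform is $(\F x)(\o)=\int e^{-i\o t}x(t)dt$. Functions of $z$, such as the elements of the Hardy spaces $H^2$ and $H^\infty$ on $\C^+$, are identified with their values at $z=i\o$. See Duren (1970) for these spaces and for outer functions.

Functions on $\T$ are $2\pi$-periodic functions on $\R$. The Sobolev spaces $W^s(\R)$ and $W^s(\T)$ have the norms
\[
\|\F g\|^2_{W^s}=\int(1+|t|)^{2s}|g(t)|^2dt,\qquad
\Big\|\sum_l c_le^{il\theta}\Big\|^2_{W^s}=\sum_l(1+|l|)^{2s}|c_l|^2 .
\]

\begin{definition}
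Let $\W^s$ be the set of functions $G=g_0+\F g\not\equiv0$ with $g_0\in\C$ and $\F g\in W^s(\R)$. Put
\[
T_Gu=g_0u+g*u,\qquad \X_p(G)=\{T_Gu:\ \|u\|_p\le1\}.
\]
\end{definition}
If $s>1/2$, then $g\in L_1\cap L_2$. If $s=1/2$, then $g\in L_{p'}$ for $2\le p<\infty$, so $\X_p(G)$ is still defined for these $p$.

\begin{definition}
Let $\K$ be the set of non-zero finite linear combinations of the functions $t^ne^{at}\Ind_{\{t\le0\}}$, where $a\in\C^+$ and $n=0,1,\dots$. Let $\w\K$ be the set of functions in $L_1\cap L_2$ that vanish for $t<0$.
\end{definition}
For $k\in\K$, the function $K=\F k$ is rational in $z$, and its poles are the exponents $a$. The quantity to be predicted is
\[
y(t)=(k*x)(t)=\int_t^\infty k(t-\tau)x(\tau)d\tau .
\]
All our classes are shift invariant, so we may define the error at $t=0$.

\begin{definition}
For a class $\X$ and $\nu>0$, the minimax error is
\[
E_p(\X,\nu)=\inf_A\ \sup_{x\in\X,\ \|\eta\|_p\le\nu}\big|y(0)-A\big((x+\eta)|_{(-\infty,0]}\big)\big|.
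\]
The infimum is over all complex valued maps $A$, linear or not, and functions equal a.e.\ are identified.
\end{definition}

For $a\in\C^+$ and bounded $G$, put
\[
\Pi_a(d\o)=\frac{\Re a}{\pi|i\o-a|^2}\,d\o,\qquad
S_a(\nu)=\exp\int\log(|G|+\nu)\,d\Pi_a .
\]
Let $S(\nu)$ be the maximum of $S_a(\nu)$ over the poles $a$ of $K$. By monotone convergence, $S(\nu)\to0$ as $\nu\to0$ if and only if Krein's condition holds:
\begin{equation}\label{krein}
\int\frac{\log|G(\o)|}{1+\o^2}\,d\o=-\infty .
\end{equation}

\section{The main result}
For $2\le p\le\infty$ and $s>1/2$, let
\[
\sigma=\frac12-\frac1p,\qquad \kappa=1-\frac{\sigma}{s}.
\]

\subsection{Bounds for the prediction error}
\begin{theorem}\label{T1}
Let $s>1/2$, $2\le p\le\infty$, $G\in\W^s$ and $k\in\K$. There are $c,C>0$, depending on these data, such that for all sufficiently small $\nu>0$
\begin{equation}\label{main}
c\,S(\nu)\le E_p(\X_p(G),\nu)\le C\,S(\nu)^\kappa\log^C\Big(e+\frac1{S(\nu)}\Big).
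\end{equation}
The upper bound is achieved, at all times $t$, by a predictor $\w k*(x+\eta)$ with $\w k\in\w\K$. If $k$, $g_0$ and $g$ are real, then $\w k$ can be taken real.
\end{theorem}
Formula (\ref{pred}) below gives the predictor. The case $p=2$, where $\kappa=1$, is essentially classical.

\subsection{Sharpness of the exponent and of the smoothness assumption}
\begin{theorem}\label{T2}
Let $s>1/2$ and
\begin{equation}\label{ex}
G(\o)=\Big(\frac{\o^2}{1+\o^2}\Big)^{s+1}
\exp\Big(-\frac{s}{|\o|}+i\,(e^{1/|\o|}-1)\,{\rm sign}\,\o\Big).
\end{equation}
Then $G\in\W^s$ and (\ref{krein}) holds. For every $p\in[2,\infty]$ and $k\in\K$, there is $c>0$ such that for all sufficiently small $\nu>0$
\[
E_p(\X_p(G),\nu)\ge \frac{c\,S(\nu)^\kappa}{\log(1/S(\nu))}.
\]
\end{theorem}

\begin{remark}
The modulus of (\ref{ex}) belongs to $\W^n$ for all $n$. By Theorem \ref{T1}, the error for the filter $|G|$ is therefore $S^{1+o(1)}$, whereas for $G$ it is $S^{\kappa+o(1)}$. Thus, for $p>2$, the modulus of a transfer function does not determine the error exponent.
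\end{remark}

As $s\downarrow1/2$, the exponent $\kappa$ tends to $2/p$. For finite $p$, one might therefore expect (\ref{main}) to persist for $\sigma<s\le1/2$. This is false for every finite $p>2$.

\begin{theorem}\label{T3}
There are a bounded $G\in\W^{1/2}$ satisfying (\ref{krein}) and a kernel $k\in\K$ such that $\inf_{\nu>0}E_p(\X_p(G),\nu)>0$ for every $p\in(2,\infty)$.
\end{theorem}

\section{On band-limited and high-frequency processes}
For a closed set $\Sigma\subset\R$, let $\X_{p,\Sigma}$ consist of the processes with $\|x\|_p\le1$ whose distributional Fourier transform is supported in $\Sigma$.

\begin{corollary}\label{C1}
Let $\Sigma\ne\R$ be closed and of positive measure, let $2\le p\le\infty$, and let $k\in\K$. Then, as $\nu\to0$,
\[
E_p(\X_{p,\Sigma},\nu)=\nu^{\mu+o(1)},\qquad \mu=\min_a\Pi_a(\R\setminus\Sigma),
\]
where $a$ runs over the poles of $K$.
\end{corollary}
For example, let $k(t)=e^{at}\Ind_{\{t\le0\}}$ with $a>0$. Then $\mu=\frac2\pi\arctan(a/\Omega)$ for band-limited processes, $\Sigma=[-\Omega,\Omega]$. For high-frequency processes, $\Sigma=\{|\o|\ge\Omega\}$, we get $\mu=\frac2\pi\arctan(\Omega/a)$.

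When no rate is required, the kernel need not be rational.

\begin{corollary}\label{C2}
Let $s>1/2$, and let $G\in\W^s$ satisfy (\ref{krein}). For every $k\in L_1\cap L_2$ vanishing for $t>0$ and every $\e>0$, there is $\w k\in\w\K$ such that
\[
\|T_G(k-\w k)\|_1+\|T_G(k-\w k)\|_2\le\e .
\]
Consequently, for $x=T_Gu$ and $\w y=\w k*x$, we have $\|y-\w y\|_p\le\e\|u\|_p$ for all $p\in[1,\infty]$, and $\|y-\w y\|_\infty\le\e\|u\|_p$ for all $p\in[2,\infty]$.
\end{corollary}

Suppose that the spectrum of $x$ lies in a closed set $\Sigma\neq\R$. Take $G=1-\chi$, where $\chi\in C_c^\infty(\R\setminus\Sigma)$ equals $1$ on an interval. Then $x=T_Gx$, and Corollary \ref{C2} makes $G\,\F(k-\w k)$ small in $L_2\cap L_\infty$. By H\"older's inequality, this gives all three parts of Theorem 1 of Dokuchaev (2008). It also removes the restriction made there on the imaginary parts of the poles, and it adds the endpoint $q=2$ to part (iii).

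\section{Proofs}
We write $A\lesssim B$ for $A\le CB$, and $A\asymp B$ for a two-sided estimate. Constants never depend on $\nu$. The Hardy--Littlewood maximal operator is denoted by $M$.

Fix $b$ with $1/2<b<\min(s,1)$, an integer $d>s$, and $m=s+d+2$. In the three lemmas below, $F:\T\to\C^2$ is continuous and
\begin{equation}\label{norm}
\|F\|_{W^s}\le1,\qquad 0<|F|\le e^{-s}.
\end{equation}
The constants in the lemmas depend only on $s,b,d$. Define
\[
h(\theta)=\min_{\xi\in\R}\big(|\theta-\xi|+|F(\xi)|^{1/s}\big),\qquad
Q(\theta)=h(\theta)^{-s}\max_{|\xi-\theta|\le3h(\theta)}|F(\xi)|,
\]
\[
\psi=\log\frac1h+Q^{1/m},\qquad
P(\theta)=\sup_{\ell\ge h(\theta)}\frac1{2\ell}\int_{\theta-\ell}^{\theta+\ell}\psi,\qquad
I=\frac1{2\pi}\int_\T\log\frac1h .
\]
The function $h$ is periodic and $1$-Lipschitz, and $0<h\le|F|^{1/s}\le1/e$. In particular, $P\ge1$ and $I\ge1$.

The first lemma is a variant of known local approximation estimates (cf.\ Dorronsoro (1985)).

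\begin{lemma}\label{L1}
There is $D\ge0$ with $\|D\|_{L_2(\T)}\lesssim1$ such that, for all $\theta$ and $\ell>0$, some $\C^2$-valued polynomial $q$ of degree less than $d$ satisfies $q(\theta)=F(\theta)$ and
\[
|F(\xi)-q(\xi)|\le D(\theta)\,\ell^{s-b}|\xi-\theta|^b\qquad\hbox{for }|\xi-\theta|\le\ell .
\]
\end{lemma}
{\it Proof}. Write $F=\sum_{j\ge0}F_j$, where $F_0$ is constant and, for $j\ge1$, $F_j$ contains the frequencies $2^{j-1}\le|l|<2^j$. The series converges uniformly. Put
\[
H=\sup_j2^{js}\big(|F_j|+2^{-j}|F_j'|+2^{-jd}|F_j^{(d)}|\big),\qquad D_0=\big(M(H^{1/b})\big)^b .
\]
Parseval's identity gives $\|H\|_2\lesssim1$. Since $2b>1$, the maximal theorem gives $\|D_0\|_2\lesssim1$. Also $MH\le D_0$.

Let $t=|\xi-\theta|$. At $\xi$, the function $F_j$ differs from its Taylor polynomial of degree $d-1$ at $\theta$ by at most $C2^{-js}(2^jt)^dD_0(\theta)$. Moreover,
\[
|F_j(\xi)-F_j(\theta)|\lesssim2^{-js}(2^jt)^bD_0(\theta).
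\]
For $2^jt\le1$, this follows by integrating $F_j'$. For $2^jt>1$, let $J$ be any interval of length $2^{-j}$ between $\theta$ and $\xi$. Then
\[
\max_J|F_j|\le2^{-js}\,2^j\!\int_JH\le2^{-js}\Big(2^j\!\int_JH^{1/b}\Big)^b\lesssim2^{-js}(2^jt)^bD_0(\theta),
\]
which gives the same estimate.

Let $q$ be the sum of the Taylor polynomials for $2^j\ell\le1$ and of the constants $F_j(\theta)$ for $2^j\ell>1$. Since $b<s<d$, the errors add up to at most $CD_0(\theta)(\ell^{s-d}t^d+\ell^{s-b}t^b)$. As $t\le\ell$, a constant multiple of $D_0$ serves as $D$. $\Box$

\begin{lemma}\label{L2}
$\int_\T Q^{1/m}\lesssim1$.
\end{lemma}
{\it Proof}. It suffices to show that $\{\theta\in[0,2\pi]:Q(\theta)>\lambda^{m-1}\}$ has measure $O(1/\lambda)$ for $\lambda\ge8$. Since $\|D\|_2\lesssim1$, we need only consider the subset $Y$ on which $D\le\lambda$.

Fix $\theta\in Y$, and put $h_0=h(\theta)$ and $J=[\theta-\lambda h_0,\theta+\lambda h_0]$. Since $|F|\le1$ and $Q(\theta)>\lambda^s$, we have $\lambda h_0\le1$. Lemma \ref{L1} gives a polynomial $q$ with $|F-q|\le\lambda^{1+s}h_0^s$ on $J$. Hence
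\[
\max_J|q|\ge\tfrac12\lambda^{1+s+d}h_0^s .
\]
Let $q_1$ be the inner product of $q$ with a unit vector, chosen so that $\max_J|q_1|=\max_J|q|$.

Consider a point $\xi$ with
\begin{equation}\label{near}
|\xi-\theta|\le\lambda h_0/2,\qquad h(\xi)\le2h_0 .
\end{equation}
There is $\xi'$ with $|\xi'-\xi|\le2h_0$ and $|F(\xi')|\le(2h_0)^s$. Then $\xi'\in J$, and
\[
|q_1(\xi')|\le2\lambda^{1+s}h_0^s\le4\lambda^{-d}\max_J|q_1| .
\]
In particular, $q_1$ is not constant. Let $\rho$ be the distance from $\xi'$ to the nearest complex root of $q_1$. If $\rho>0$, factorization gives
\[
\max_J|q_1|\le(1+2\lambda h_0/\rho)^d\,|q_1(\xi')| .
\]
Therefore $1+2\lambda h_0/\rho\ge\lambda/4$, and so $\rho\le16h_0$. Thus $\xi$ lies within $18h_0$ of a root of $q_1$. The points satisfying (\ref{near}) consequently form a set of measure at most $36dh_0$.

Apply Vitali's covering lemma to the intervals with centres $\theta\in Y$ and radii $\lambda h(\theta)/10$. It selects disjoint intervals, with centres $\theta_n$, such that each interval of the family meets a selected one of at least half its radius. So each $\xi\in Y$ satisfies (\ref{near}) for some $\theta=\theta_n$. The selected intervals lie in $[-1,2\pi+1]$. Hence $|Y|\le36d\sum_nh(\theta_n)\lesssim1/\lambda$. $\Box$

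\medskip
For $0<r\le b$, let $\Phi$ be the outer function in the unit disc with
\begin{equation}\label{Phi}
|\Phi(e^{i\theta})|=h(\theta)^{r-s}P(\theta)^{-m-1},\qquad\Phi(0)>0 .
\end{equation}
We regard its boundary values as a function of $\theta$, and we write $\Delta_tv(\theta)=v(\theta+t)-v(\theta)$.

\begin{lemma}\label{L3}
\begin{itemize}
\item[(i)] $\int_\T\log P\lesssim1+\log I$.
\item[(ii)] $\Phi$ is H\"older continuous of every order less than $1$.
\item[(iii)] Uniformly in $r$, we have $|F\Phi|\lesssim1$ and $\|\Delta_t(F\Phi)\|_2\lesssim|t|^r$.
\end{itemize}
\end{lemma}
{\it Proof}. We first estimate averages of $\log P$, in the manner of Coifman and Rochberg (1980). Suppose that the averages of $\psi$ over all intervals with centre $\theta$ and radius at least $\ell$ are at most $L$. For $|\xi-\theta|\le\ell$,
\[
P(\xi)\le\max\big\{2L,\ M(\psi\Ind_{[\theta-2\ell,\theta+2\ell]})(\xi)\big\}.
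\]
By the weak type inequality, for $\lambda\ge2$ the set of these $\xi$ with $P(\xi)>\lambda L$ has measure $O(\ell/\lambda)$. Hence
\begin{equation}\label{av}
\frac1{2\ell}\int_{\theta-\ell}^{\theta+\ell}\log P\le\log L+C .
\end{equation}
By Lemma \ref{L2}, we may take $\ell=\pi$ and $L=CI$. This proves (i).

An interval with centre $\theta$ and radius $\ell\ge h(\theta)$ lies in the interval with centre $\xi$ and radius $\ell+|\xi-\theta|\ge h(\xi)$. Therefore
\begin{equation}\label{lip}
P(\theta)\le\big(1+|\xi-\theta|/h(\theta)\big)P(\xi).
\end{equation}
It follows that $f=\log|\Phi|$ is Lipschitz on $\T$. We have $\Phi=\exp(f+i\tilde f)$, where $\tilde f$ is the conjugate function. Privalov's theorem states that conjugation is bounded on the H\"older space $C^\alpha(\T)$ for $0<\alpha<1$ (Zygmund (1959), Chapter III). This proves (ii).

To prove (iii), fix $\theta$ and put $h_0=h(\theta)$, $P_0=P(\theta)$ and $J=[\theta-h_0/2,\theta+h_0/2]$. On $J$ we have $h_0/2\le h\le3h_0/2$. So at every point of $J$, the function $Q$ is at least $(3h_0/2)^{-s}\max_{|\xi-\theta|\le h_0}|F(\xi)|$. The definition of $P$ now gives
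\begin{equation}\label{size}
\max_{|\xi-\theta|\le h_0}|F(\xi)|\lesssim h_0^sP_0^m .
\end{equation}
Thus $|F\Phi|\lesssim h^r\le1$ everywhere. If $|t|>h_0/8$, then $h(\theta+t)\le9|t|$, and hence $|\Delta_t(F\Phi)(\theta)|\lesssim|t|^r$.

Let $|t|\le h_0/8$. Apply Lemma \ref{L1} with $\ell=h_0$. On $[\theta-h_0,\theta+h_0]$, (\ref{size}) gives $|q|\lesssim h_0^s(P_0^m+D(\theta))$, and Markov's inequality gives $|q'|\lesssim h_0^{s-1}(P_0^m+D(\theta))$. Hence
\begin{equation}\label{dF}
|\Delta_tF(\theta)|\lesssim h_0^s\big(P_0^m+D(\theta)\big)(|t|/h_0)^b .
\end{equation}

By (\ref{lip}), $f$ has Lipschitz constant $O(1/h_0)$ on $J$. By the definition of $P$ and by (\ref{av}) with $L=P_0$, the averages of $|f|$ over intervals with centre $\theta$ and radius at least $h_0$ are $O(P_0)$. These two facts also give $|f|\lesssim P_0$ on $J$.

Take a periodic cutoff $0\le\chi\le1$ with Lipschitz constant $O(1/h_0)$. Let it equal $1$ within $h_0/4$ of $\theta$ and vanish outside $J$, modulo $2\pi$. The $C^b$ norm of $\chi f$ is $O(P_0h_0^{-b})$, and by Privalov's theorem so is that of its conjugate. Within $h_0/8$ of $\theta$, the derivative of the conjugate of $(1-\chi)f$ is bounded by
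\[
C\int_{h_0/4\le|\xi-\theta|\le\pi}\frac{|f(\xi)|}{|\xi-\theta|^2}\,d\xi\lesssim\frac{P_0}{h_0};
\]
for the last step, split the integral dyadically and use the bound on averages. So $|\Delta_t\tilde f(\theta)|\lesssim P_0(|t|/h_0)^b$, and
\begin{equation}\label{dPhi}
|\Phi(e^{i(\theta+t)})|\lesssim h_0^{r-s}P_0^{-m-1},\qquad
|\Delta_t\Phi(\theta)|\lesssim h_0^{r-s}P_0^{-m}(|t|/h_0)^b .
\end{equation}
Since $r\le b$, estimates (\ref{size})--(\ref{dPhi}) yield
\[
|\Delta_t(F\Phi)(\theta)|\lesssim(1+D(\theta))\,h_0^r(|t|/h_0)^b\le(1+D(\theta))\,|t|^r .
\]
This proves (iii). $\Box$

\medskip
{\it Proof of Theorem \ref{T1}}. We start with the upper bound. Let $0<\nu\le1$, put $\zeta(z)=(1-z)/(1+z)$, and relate $\theta$ to $\o$ by $e^{i\theta}=\zeta(i\o)$. Then $d/d\theta=-\frac12(1+\o^2)\,d/d\o$. We use two properties of this substitution.
\begin{itemize}
\item[(a)] The map $v\mapsto(1+i\o)^{-2d}v$ is bounded from $W^s(\R)$ to $W^s(\T)$.
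\item[(b)] Let $R_0$ be a rational function that vanishes at infinity and has no poles on $i\R$. The map $v\mapsto R_0v$ is bounded from $W^\alpha(\T)$ to $W^\alpha(\R)$, uniformly in $\alpha\in[0,1]$.
\end{itemize}
The chain rule gives (a) for the orders $0$ and $d$, first on the dense set $C_c^\infty(\R)$. It also gives (b) for the orders $0$ and $1$. The other orders follow by interpolation.

Put
\[
F=\e_0\big((1+i\o)^{-2d}G(\o),\ \nu\big).
\]
The constant term of $G$ contributes a trigonometric polynomial. By (a), condition (\ref{norm}) holds for some $\e_0\in(0,1)$ independent of $\nu$. Let
\[
\delta=\frac{b-\sigma}{2I},\qquad r=\sigma+2\delta\le b,
\]
and take $\Phi$ from (\ref{Phi}). By Lemma \ref{L3}(iii) with $t=2^{-j}$, the $j$th dyadic Fourier block of $F\Phi$ has $L_2$ norm $O(2^{-jr})$. Therefore
\begin{equation}\label{sob}
\|F\Phi\|_{W^{\sigma+\delta}}\lesssim\delta^{-1/2}.
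\end{equation}

Let $\Psi(z)=(1+z)^{-2d}\Phi(\zeta(z))$, and let $R$ be the sum of the principal parts of $K/\Psi$ at the poles of $K$. The predictor is
\begin{equation}\label{pred}
\w K=K-\Psi R,\qquad\w k=\F^{-1}\w K .
\end{equation}
The poles cancel, so $\w K$ is holomorphic and $O((1+|z|)^{-1})$ in $\C^+$. Hence $\w K\in H^2$. By Lemma \ref{L3}(ii) and (b), $\w K\in W^b(\R)$. Since $b>1/2$, it follows that $\w k\in\w\K$.

For a pole $a$, let $I_a=\int\log(1/h)\,d\Pi_a$. In the variable $\theta$, the density of $\Pi_a$ is bounded above and away from zero, so $I_a\asymp I$. Since $h\le1/e$ and $h^s\le|G|+\nu$,
\begin{equation}\label{Ia}
I_a\ge\max\{1,\ s^{-1}\log(1/S(\nu))\}.
\end{equation}
Poisson's formula and Lemma \ref{L3}(i) give
\[
\log|\Psi(a)|\ge(s-\sigma-2\delta)I_a-C(1+\log I).
\]
Here $\delta I_a\lesssim1$ and $s-\sigma=\kappa s$. Further, $\|\log|\Phi|\|_{L_1(\T)}\lesssim I$, so each derivative of $\log\Psi$ at $a$ is $O(I)$. Thus $R$ is a combination of a fixed finite set of functions $(z-a)^{-n}$, $n\ge1$, with coefficients $O(I_a^Ce^{-\kappa sI_a})$.

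On the imaginary axis, $G(K-\w K)$ and $\nu(K-\w K)$ are the two components of $\e_0^{-1}F\Phi$, multiplied by $R$ and by $(1+z)^{-2d}R$ respectively. Their $W^{\sigma+\delta}$ norms are therefore controlled by (b) and (\ref{sob}). Since $1/p'-1/2=\sigma$, H\"older's inequality gives
\[
\|v\|_q\lesssim\delta^{-1/2}\|\F v\|_{W^{\sigma+\delta}},\qquad q\in\{p',2\}.
\]
Recall that $1/\delta\asymp I$. For these $q$, we obtain
\begin{equation}\label{up}
\|T_G(k-\w k)\|_q+\nu\|k-\w k\|_q\lesssim\max_aI_a^Ce^{-\kappa sI_a}
\lesssim S(\nu)^\kappa\log^C\Big(e+\frac1{S(\nu)}\Big).
\end{equation}
The last step uses (\ref{Ia}) and the fact that $t^Ce^{-\kappa st}$ is comparable on $[1,\infty)$ to a decreasing function.

For $x\in\X_p(G)$ and $\|\eta\|_p\le\nu$,
\[
\sup_t|y(t)-(\w k*(x+\eta))(t)|\le\|T_G(k-\w k)\|_{p'}+\nu\|k-\w k\|_{p'}+\nu\|k\|_{p'} .
\]
Since $\nu\le S(\nu)\lesssim S(\nu)^\kappa$, the upper bound follows. For real data, replacing $\w k$ by $\Re\w k$ increases none of the norms on the right.

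We turn to the lower bound. Let $n_a$ be the order of the pole $a$, let $n=\sum_an_a$, and put
\[
B_a(z)=\frac{\prod_{a'}(z-a')^{n_{a'}}}{(z-a)(1+z)^{n+1}} .
\]
On the imaginary axis, $B_a\in L_1\cap L_2$. If $Z\in H^\infty$, then $v=\F^{-1}(B_aZ)$ vanishes for $t<0$. The number $(k*v)(0)$ is a linear combination of the derivatives of $B_aZ$ of orders less than $n_{a'}$ at the poles $a'$. Only the derivative of order $n_a-1$ at $a$ can be non-zero, and its coefficient is not zero. So $(k*v)(0)=c_aZ(a)$, with $c_a\ne0$ independent of $Z$.

Suppose that $v=x+\eta$, where $x/L\in\X$, $\|\eta\|_p\le L\nu$ and $\X=-\X$. The two pairs $\pm(x,\eta)/L$ produce the same observed past. Therefore
\begin{equation}\label{low}
E_p(\X,\nu)\ge|c_aZ(a)|/L-\nu\|k\|_{p'} .
\end{equation}

Take for $Z$ an outer function with modulus $|G|+\nu$, so that $|Z(a)|=S_a(\nu)$. Put
\[
V=\frac{B_aZ}{|G|+\nu},\qquad \F u=\frac{|G|}{G}\,V,\qquad\F\eta=\nu V,
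\]
with $\F u=0$ where $G=0$. Then $v=T_Gu+\eta$. Since $|V|=|B_a|$, (\ref{low}) applies to $\X_p(G)$ with $L$ independent of $\nu$. Finally, $S_a(\nu)/\nu\to\infty$ because $G\not\equiv0$. This proves the lower bound. $\Box$

\medskip
{\it Proof of Theorem \ref{T2}}. Away from zero, $G-1$ and all its derivatives are square integrable. Near zero, use a smooth partition of unity of the form $\chi(1/|\o|-j)$, with $\chi$ compactly supported. The $l$th derivative of the $j$th piece of $G$ is $O(j^{-2s-2}e^{-sj}(j^2e^j)^l)$. By interpolation between $l=0$ and $l=d$, this piece has $W^s$ norm $O(j^{-2})$. So $G\in\W^s$. Condition (\ref{krein}) is clear.

For $n\ge2$, let $\Lambda_n(\o)=\min(1/|\o|,n)$. Then
\[
\int\Lambda_n\,d\Pi_a=\beta_a\log n+O(1),\qquad\beta_a=\frac{2\Re a}{\pi|a|^2}.
\]
The logarithm of the first factor in (\ref{ex}) is $\Pi_a$-integrable. Hence
\begin{equation}\label{Sa}
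S_a(\nu)\asymp(\log(1/\nu))^{-s\beta_a}.
\end{equation}

Put $\gamma=s-\sigma=\kappa s$ and $n=\lceil\gamma^{-1}\log(1/\nu)\rceil$, and fix an integer $N\ge2s+6$. Let $Z$ be the product of $(z/(1+z))^N$ and an outer function with modulus $e^{-\gamma\Lambda_n}$. By (\ref{Sa}), $|Z(a)|\asymp S_a(\nu)^\kappa$. Define $u$ and $\eta$ by
\[
\F u=\Ind_{\{|\o|>1/n\}}B_aZ/G,\qquad\F\eta=\Ind_{\{|\o|\le1/n\}}B_aZ .
\]
Then $\F(T_Gu+\eta)=B_aZ$ and $\|\eta\|_p\lesssim e^{-\gamma n}\le\nu$. We claim that $\|u\|_p\lesssim\log n$.

The frequencies $|\o|>1$ contribute $O(1)$. For $1\le j<n$, let $u_j$ be the contribution of $J_j=(1/(j+1),1/j]$; negative frequencies are treated in the same way. On $J_j$ we have $\F u=Ae^{-i\varphi}$, where $A=B_aZ/|G|$ and $\varphi(\o)=e^{1/\o}-1$. Also
\[
|A|\lesssim j^{-4}e^{\sigma j},\qquad\varphi''\ge e^j .
\]

Next, $\int_{J_j}|A'/A|\lesssim j^2\log n$. Only the term coming from the Hilbert transform of $\Lambda_n$ needs an argument. Split $\Lambda_n$ into $\min(\Lambda_n,2j+2)$ and a remainder. The derivative of the first part has $L_2$ norm $O(j^{3/2})$, and so does its Hilbert transform. The remainder is supported in $|\o|\le1/(2j+2)$ and has $L_1$ norm $O(\log n)$. The derivative of its Hilbert transform is therefore $O(j^2\log n)$ on $J_j$.

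Van der Corput's lemma (Stein (1993), Chapter VIII) gives
\[
\Big|\int_{J_j}Ae^{i(t\o-\varphi)}d\o\Big|\lesssim\big(\inf_{J_j}|\varphi''|\big)^{-1/2}\Big(\sup_{J_j}|A|+\int_{J_j}|A'|\Big).
\]
Together with Plancherel's theorem, it yields
\[
\|u_j\|_\infty\lesssim j^{-2}e^{(\sigma-1/2)j}\log n,\qquad\|u_j\|_2\lesssim j^{-4}e^{\sigma j}.
\]
Hence $\|u_j\|_p\le\|u_j\|_2^{1-2\sigma}\|u_j\|_\infty^{2\sigma}\lesssim j^{-2}\log n$, which proves the claim.

Apply (\ref{low}) with $L=C\log n$, for each pole $a$. By (\ref{Sa}), $\log n\asymp\log(1/S(\nu))$, and the term $\nu\|k\|_{p'}$ is negligible. $\Box$

\medskip
{\it Proof of Theorem \ref{T3}}. We use a construction of Riesz product type on $\T$. In this proof, hats denote Fourier coefficients.

There are smooth even functions $0\le B\le1$, equal to $1$ near zero, whose support and $W^{1/2}$ norm are arbitrarily small. Indeed, fix a smooth even bump $0\le\chi\le1$ supported in $[-1,1]$ and equal to $1$ near zero. Put $B(\theta)=J^{-1}\sum_{j=J+1}^{2J}\chi(2^j\theta)$ for $|\theta|\le\pi$. Then $|\w B(l)|\lesssim J^{-1}\min(2^{-J},|l|^{-1},4^Jl^{-2})$, so $\|B\|^2_{W^{1/2}}\lesssim1/J$.

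Start with $G_0=U_0=1$. Given smooth $G_{n-1}$ and $U_{n-1}$, choose a positive integer $N$ with
\[
\sum_{|l|\ge N/2}|\w U_{n-1}(l)|\le2^{-n}.
\]
Dilation by $N$ and multiplication by $G_{n-1}$ are bounded on $W^{1/2}(\T)$. So we can choose $B$ as above, with support of measure at most $2^{-n}$, such that $\|G_{n-1}B(N\cdot)\|_{W^{1/2}}\le2^{-n}$.

Since $B=1$ near zero, there is $\lambda\in(0,1)$ such that $\Gamma=1-\lambda B$ has geometric mean $e^{-1/n}$. Let $H$ be the outer function in the disc with modulus $\Gamma$ and $H(0)=e^{-1/n}$. It is smooth on $\T$. Put
\[
\Theta=e^{1/n}H/\Gamma,\qquad G_n=G_{n-1}\Gamma(N\cdot),\qquad U_n=U_{n-1}\Theta(N\cdot).
\]
By induction, $G_nU_n$ has mean $1$ and no negative frequencies.

We have $|\Theta|=e^{1/n}$, and $\Theta=e^{1/n}H$ outside the support of $B$. Thus $\w\Theta(0)=1+O(2^{-n})$, and Parseval's identity gives $\sum_{l\ne0}|\w\Theta(l)|^2\lesssim1/n$. For $2<p<\infty$, it follows that
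\[
\|\w\Theta\|_{\ell_p}\le1+C_p(2^{-n}+n^{-p/2}).
\]
The restriction of $\w U_{n-1}$ to $|l|<N/2$ has disjointly supported translates by multiples of $N$. Using Young's inequality for the rest of $\w U_{n-1}$, we get
\[
\|\w U_n\|_{\ell_p}\le(\|\w U_{n-1}\|_{\ell_p}+2^{-n})\,\|\w\Theta\|_{\ell_p}.
\]
Since $\sum n^{-p/2}<\infty$, the sequences $\w U_n$ are bounded in each $\ell_p$, $p>2$. A subsequence converges coordinatewise to a sequence $(u_l)$ that belongs to all these spaces.

The functions $G_n$ decrease, and they converge in $W^{1/2}$ to a function $0\le G_\infty\le1$. Since $\sum1/n=\infty$, we have $\int_\T\log G_\infty=-\infty$. Also $\w G_n\to\w G_\infty$ in $\ell_{p'}$. Hence the discrete convolution $(x_l)=\w G_\infty*(u_l)$ satisfies $x_0=1$ and $x_l=0$ for $l<0$.

Put $g(t)=\w G_\infty(l)$ and $u(t)=u_l$ for $l\le t<l+1$, and let $G=\F g$. Then $G\in\W^{1/2}$ and $|G(\o)|\le G_\infty(-\o)\le1$, so (\ref{krein}) holds. The process $x=g*u$ is bounded and piecewise linear, with nodes $x(l+1)=x_l$. It vanishes for $t\le0$, but not identically. Its Laplace transform is therefore non-zero at some $a>0$. For $k(t)=e^{at}\Ind_{\{t\le0\}}$, comparison of the processes $\pm x/\|u\|_p$ gives
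\[
E_p(\X_p(G),\nu)\ge|(k*x)(0)|/\|u\|_p>0
\]
for all $\nu$. $\Box$

\medskip
{\it Proof of Corollary \ref{C1}}. Given $\e\in(0,\mu)$, choose $\chi\in C_c^\infty(\R\setminus\Sigma)$ with $0\le\chi\le1$ and $\Pi_a(\{\chi=1\})\ge\mu-\e$ for all poles $a$. Then $G=1-\chi$ belongs to every $\W^s$. Moreover, $\X_{p,\Sigma}\subset\X_p(G)$ and $S(\nu)\le2\nu^{\mu-\e}$ for $\nu\le1$. Theorem \ref{T1}, with $s$ large and $\e$ small, gives the upper bound.

For the lower bound, repeat the construction following (\ref{low}) with $G=\Ind_\Sigma$ and $\F x=\Ind_\Sigma V$. Then $\|x\|_p\lesssim1$ and $S(\nu)\ge\nu^\mu$. Since $\mu<1$, (\ref{low}) gives $E_p(\X_{p,\Sigma},\nu)\gtrsim\nu^\mu$ for small $\nu$. $\Box$

\medskip
{\it Proof of Corollary \ref{C2}}. Let ${\cal N}$ be the closure of $\w\K$ in $L_1\cap L_2$ with respect to the seminorm $\|T_Gk\|_1+\|T_Gk\|_2$. It is a closed subspace of $L_1\cap L_2$. By (\ref{up}) with $p=\infty$, it contains $k_0(t)=e^t\Ind_{\{t\le0\}}$.

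Convolution with $k_0$ does not increase the seminorm, and it maps $\w\K$ into $\w\K+\C k_0$. Hence it preserves ${\cal N}$, and ${\cal N}$ contains all the functions $t^ne^t\Ind_{\{t\le0\}}$. These span a dense subspace of $(L_1\cap L_2)(-\infty,0)$. Indeed, if $v\in L_\infty+L_2$ annihilates them, then $\int_{-\infty}^0e^{zt}v(t)dt$ vanishes to infinite order at $z=1$, and so $v=0$. The estimates for $y-\w y$ follow from the inequalities of Young and H\"older. $\Box$

\begin{remark}
Let $v\in W^s(\T)$, $s>1/2$, and $\log|v|\notin L_1(\T)$. Apply Lemma \ref{L3} with $r=b$ to $F=\e_0(v,\nu)$, and let $\nu\to0$. This gives $\|v\Phi\|_{W^{1/2}}/\Phi(0)\to0$. By Lemma 4 of Abakumov {\it et al} (2016), the one-sided and two-sided shifts of $v$ then have the same closed span in the harmonic Dirichlet space $W^{1/2}(\T)$. Their Theorem 3 obtains this for H\"older functions of order above $1/2$ with a non-Carleson zero set.
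\end{remark}

\begin{remark}
The predictor (\ref{pred}) depends on $G$, $k$, $p$ and the noise level, but not on the input. We have not determined the best power of the logarithm in (\ref{main}).
\end{remark}

\section*{References}
\begin{list}{}{\leftmargin=1.5em\itemindent=-1.5em\itemsep=0pt}
\item Abakumov, E., El-Fallah, O., Kellay, K., and Ransford, T. (2016). Cyclicity in the harmonic Dirichlet space. arXiv:1601.06572.
\item Baratchart, L., Grimm, J., Leblond, J., and Partington, J.R. (2003). Asymptotic estimates for interpolation and constrained approximation in $H^2$ by diagonalization of Toeplitz operators. {\it Integral Equations Operator Theory} {\bf 45}.
\item Coifman, R.R., and Rochberg, R. (1980). Another characterization of BMO. {\it Proc. Amer. Math. Soc.} {\bf 79}.
\item Dokuchaev, N. (2008). The predictability of band-limited, high-frequency, and mixed processes in the presence of ideal low-pass filters. {\it J. Phys. A} {\bf 41}, 382002; arXiv:0708.0347.
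\item Dokuchaev, N. (2017). On linear weak predictability with single point spectrum degeneracy. arXiv:1705.02746.
\item Dokuchaev, N. (2024). On predictors and filters for non-decaying unbounded continuous time signals. arXiv:2405.05566.
\item Dorronsoro, J.R. (1985). A characterization of potential spaces. {\it Proc. Amer. Math. Soc.} {\bf 95}.
\item Duren, P. (1970). {\it Theory of $H^p$ Spaces}. Academic Press.
\item Grabovsky, Y., and Hovsepyan, N. (2020). Explicit power laws in analytic continuation problems via reproducing kernel Hilbert spaces. {\it Inverse Problems} {\bf 36}.
\item Ibragimov, I.A., and Rozanov, Yu.A. (1978). {\it Gaussian Random Processes}. Springer.
\item Le Manach, F. (2017). Cyclicity in $\ell^p$ spaces and zero sets of the Fourier transforms. arXiv:1707.09773.
\item Makarov, N.G. (1982). Invariant subspaces of the space $C^\infty$. {\it Mat. Sb.} {\bf 119}; English translation: {\it Math. USSR-Sb.} {\bf 47} (1984), 1--26.
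\item Stein, E.M. (1993). {\it Harmonic Analysis}. Princeton University Press.
\item Zygmund, A. (1959). {\it Trigonometric Series}, 2nd ed. Cambridge University Press.
\end{list}
\end{document}
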